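# Approximating the Combinatorial Dimension of Convex Bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The combinatorial dimension $\mathrm{VC}(K,t)$ of a convex body $K\subset\mathbb R^n$ is the largest dimension of a coordinate cube of side $t$ contained in a coordinate projection of $K$. We give a randomized polynomial-time algorithm which uses a membership oracle to find such cubes. The largest dimension $v(s)$ that it finds at scale $s$ satisfies
$$t\,\mathrm{VC}(K,t)\le C\Big(\int_0^t \big(s\,v(s)\big)^{2/3}\,\frac{ds}{s}\Big)^{3/2}\qquad\text{for all } t>0 .$$
Hence $\mathrm{VC}(K,t)$ can be approximated, up to constant factors in dimension and in scale, whenever it grows with exponent $p<1$ at the scales below $t$. Also, $\sup_t t\,\mathrm{VC}(K,t)$ can always be approximated within a factor $O(\log^{3/2}n)$. Both statements are optimal in the oracle model: even with $\exp(n^{1/5})$ queries, the first fails for $p=1$, and the second requires a factor of order $\log^{3/2}n$.

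## 1 Introduction

Much of statistical learning theory rests on the principle that a class of functions can be large only by shattering a large set. For Boolean classes this goes back to Vapnik and Chervonenkis [23]; for real-valued classes see [2]. Mendelson and Vershynin [14] studied the principle for convex bodies.

Let $P_\sigma$ be the projection of $\mathbb R^n$ onto the coordinates in $\sigma\subset[n]=\{1,\dots,n\}$. We call a set $x+[0,t]^\sigma\subset P_\sigma K$ a *cube of $K$*, of dimension $|\sigma|$ and side $t$. The largest dimension of a cube of side $t$ is denoted by $\mathrm{VC}(K,t)$. It was shown in [14] that this function controls the entropy and the gaussian average of a convex body $K\subset B_\infty^n$. The estimates were sharpened in [15] and by Rudelson and Vershynin [19].

These theorems leave one with the task of evaluating $\mathrm{VC}(K,t)$. The introduction of [19] expresses the hope that shattered sets, being so structured, are easy to detect or to rule out. Our aim is to determine how far this is true for convex bodies.

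For Boolean classes given by circuits, computing the VC dimension is hard [20], and so is approximating it [16]. For ellipsoids, related questions are answered by algorithms for restricted invertibility [22] and for determinant maximization [17]. The closest earlier work on general bodies is that of Dadush, Nikolov, Talwar and Tomczak-Jaegermann [6] on hereditary discrepancy. Their *volume lower bound* is equivalent (see Section 6) to the single number
$$\Lambda(K)=\sup_{t>0}\,t\,\mathrm{VC}(K,t).$$
For symmetric bodies, their convex program approximates it within a factor $O(\log^{5/2}n)$.

There is a simple obstacle to approximating $\mathrm{VC}(K,t)$ at a prescribed scale. A unit cube on $k$ unknown coordinates can hide behind an $n$-dimensional cube of side about $k/n$. Note that the product of side and dimension is the same for the two cubes. Our main result says that a cube can hide *only* behind cubes that one is able to find, and it tells how cubes of different sizes may cooperate in hiding it.

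For a list of cubes of $K$, let $v(s)$ be the largest dimension of a listed cube of side at least $s$, and let $v(s)=0$ if there is none. Thus $v(s)\le \mathrm{VC}(K,s)$.

**Theorem 1.** *There are an absolute constant $C$ and a randomized algorithm with the following property. The input is a number $0<\beta<1/2$ and a membership oracle for a convex body $K$, together with $x_0,r,R$ such that $x_0+rB_2^n\subset K\subset x_0+RB_2^n$. The running time is polynomial in $n$, $\log(R/r)$ and $1/\beta$. With probability at least $1-\beta$, the output is a list of cubes of $K$ for which*
$$t\,\mathrm{VC}(K,t)\le C\Big(\int_0^t \big(s\,v(s)\big)^{2/3}\,\frac{ds}{s}\Big)^{3/2}\qquad\text{for all }t>0. \tag{1}$$

The estimate is dimension free, and $K$ need not be symmetric.

**Corollary 1.** *Suppose that a list of cubes of $K$ satisfies (1), and let $k=\mathrm{VC}(K,t)\ge1$.*

1. *If $p<1$ and $\mathrm{VC}(K,s)\le A(t/s)^p k$ for all $0<s\le t$, the list contains a cube of dimension at least $ck$ and side at least $\theta t$, where $\theta>0$ depends only on $A$ and $p$.*
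2. *The list always contains a cube of dimension at least $ck$ and side at least $ctk/n$.*
3. *The list contains a cube whose side times its dimension is at least $c\Lambda(K)/\log^{3/2}(2n)$.*

The exponent $2/3$ is forced, however the integral in (1) is distributed among the scales. Let $h_K$ be the support function of $K$. We say that a random convex body $K$ is *$\pi$-hidden behind* a fixed body $K_0\subset K$ if
$$\mathbb P\{h_K(a)\ne h_{K_0}(a)\}\le\pi\qquad\text{for every } a\in\mathbb R^n.$$
As we show in Lemma 5, one then needs about $1/\pi$ queries to tell $K$ from $K_0$, even with separation and optimization oracles.

**Theorem 2.** *Let $L\ge0$ be an integer, let $k\ge 2(L+1)$ be a power of two, and let $n\ge 2^{L+1}(L+1)k$. Let $w_0,\dots,w_L\ge0$ satisfy $\sum_l w_l^{2/3}=1$. There are a symmetric convex body $K_0\subset \mathbb R^n$ and a random symmetric convex body $K$, with $n^{-C}B_2^n\subset K_0\subset K\subset n^CB_2^n$, such that:*

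*(a) $\mathrm{VC}(K,c/k)\ge k/16$ always.*

*(b) Every cube of $K_0$ of dimension $j$ and side $s$ satisfies*
$$js\le C\sum_{l:\,2^lk>j/4} w_l\sqrt{\frac{j}{2^lk}}+\frac1n .$$

*(c) $K$ is $\pi$-hidden behind $K_0$, where $\pi=(L+1)\exp\big(-k/(2^{L+1}(L+1)^2)\big)$.*

**Corollary 2.** *Let $n$ be large. Consider a randomized algorithm that makes at most $\exp(n^{1/5})$ oracle queries to a symmetric convex body lying between $n^{-C}B_2^n$ and $n^CB_2^n$.*

1. *It cannot approximate $\Lambda$ within a factor $c\log^{3/2}n$ with probability $2/3$ on every such body.*
2. *There are such a body $K$ and a scale $t$, with $\mathrm{VC}(K,s)\le (t/s)\mathrm{VC}(K,t)$ for all $s>0$, for which the following holds. With probability at least $2/3$, the algorithm fails to output a cube of $K$ whose side times its dimension exceeds $Ct\,\mathrm{VC}(K,t)/\log^{3/2}n$.*

Thus $p=1$ is the exponent at which constant-factor approximation breaks down. The factor $k/n$ in Corollary 1 is also optimal when $k$ is much larger than $\sqrt{n\log n}$ (Proposition 1). These lower bounds concern oracles, and make no claim about explicitly presented polytopes.

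The proof of Theorem 1 borrows several ideas. Large cubes are ruled out by means of the recursive noise distribution that Hardt and Talwar [11] designed for differential privacy (see also [3]). Their analysis assumed the slicing conjecture, which is now a theorem of Klartag and Lehec [13]. We show that each level of this noise is either small or yields a cube that can be computed.

The passage from volumes to cubes is known as an existence statement [18, 24]. To make it effective we use the down-shifting of Alon [1] and Frankl [9], followed by a random halving in the spirit of [16]. We also use a selection of coordinates resembling derandomized volume sampling [7], and reweighting as in [5].

The paper is organized as follows. In Section 2 we find cubes in bodies with long chords. In Section 3 we pass from a linear image of $K$ to a coordinate projection with long chords. Theorem 1 is proved in Section 4 and the lower bounds in Section 5. Section 6 applies the results to function classes and to normed spaces.

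Positive absolute constants are denoted by $C$ and $c$, and may change from line to line. We write $|\cdot|$ for cardinality and for volume in the appropriate dimension; a point has $0$-dimensional volume $1$. We use the Brunn–Minkowski inequality and the following two inequalities for convex bodies $V\subset\mathbb R^j$ (see [21]):

- the Rogers–Shephard inequality, $|V-V|\le4^j|V|$;
- Urysohn's inequality, $|V|\le |B_2^j|\,(\mathbb E\,h_V(\vartheta))^j$, where $\vartheta$ is uniform on the sphere.

Algorithms operate on real numbers. *Efficiently* means within the time bound of Theorem 1 and with failure probability at most $\beta$. Since we make polynomially many calls to subroutines, we may adjust $\beta$ without comment.

Every body we compute with is a linear image of a product of copies of $K$, balls and segments. It lies between two known balls, and the logarithm of the ratio of their radii is polynomially bounded. For such a body one can efficiently do the following:

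- compute the $\ell_\infty$-distance to a point, deterministically and to any prescribed accuracy [10];
- sample almost uniformly, and estimate the volume with inverse polynomial relative error [8];
- estimate the covariance matrix within a factor $2$ in the positive semidefinite order [12].

Sampling errors are absorbed in the failure probability.

## 2 Cubes in bodies with long chords

For a convex body $V\subset\mathbb R^m$, let $V_i$ be its projection along $e_i$. The ratio $|V|/|V_i|$ is the average length of a chord of $V$ parallel to $e_i$.

**Theorem 3.** *Let $V\subset\mathbb R^m$ be a convex body with $|V|\ge s|V_i|$ for every $i$. Then $V$ has a cube of dimension at least $m/8$ and side $s/32$, and such a cube can be found efficiently.*

A set $\mathcal A\subset\{-1,1\}^\sigma$ *shatters* $\tau\subset\sigma$ if $P_\tau\mathcal A=\{-1,1\}^\tau$. We need Pajor's form of the Sauer–Shelah lemma.

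**Lemma 1.** [18] *Every $\mathcal A\subset\{-1,1\}^\sigma$ shatters at least $|\mathcal A|$ subsets of $\sigma$.*

**Proof of Theorem 3.** Put $h=s/32$ and $Q=hB_\infty^m$. The function $f(\lambda)=|V+\lambda Q|$ satisfies $f'(0)=2h\sum_i|V_i|\le m|V|/16$, and $f^{1/m}$ is concave. Hence
$$|V+Q|\le e^{m/16}|V|. \tag{2}$$

Let $X$ be uniform in $V$, and let $\xi,\varepsilon^1,\dots,\varepsilon^N$ be uniform in $\{-1,1\}^m$, all independent, where $N=\lceil (m+\log(1/\beta))/\beta\rceil$. Set $Z=X+h\xi$ and $V_Z=(Z-V)/h$. Then $\xi\in V_Z$.

The first step converts $\xi$ into a set of coordinates, one sign at a time. Consider a pair $(\sigma,\zeta)$ with $\sigma\subset[i]$ and $\zeta\in\{-1,1\}^{\{i+1,\dots,m\}}$. Call it *$\gamma$-feasible* if, for every $a\le N$, the vector $(\varepsilon^a_\sigma,\zeta)$ is within $\ell_\infty$-distance $\gamma$ of the corresponding coordinate projection of $V_Z$.

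Starting from $\sigma_0=\emptyset$, we construct sets $\sigma_i\subset[i]$ such that $(\sigma_i,\xi_{>i})$ is $\frac{i}{2m}$-feasible. At step $i$ we use a deterministic test which accepts all $\frac{i-1}{2m}$-feasible pairs and accepts only $\frac i{2m}$-feasible pairs. Apply it to the two pairs $(\sigma_{i-1},(b,\xi_{>i}))$, $b=\pm1$. The value $b=\xi_i$ is accepted. If both values are accepted and $\xi_i=1$, put $\sigma_i=\sigma_{i-1}\cup\{i\}$. Otherwise put $\sigma_i=\sigma_{i-1}$. In either case $(\sigma_i,\xi_{>i})$ is $\frac i{2m}$-feasible.

For fixed $Z$ and $(\varepsilon^a)$, this step can be undone. Indeed, $(\sigma_i,\xi_{>i})$ determines $\sigma_{i-1}$, so both tests can be repeated. If only one value is accepted, it is $\xi_i$. If both are, then $\xi_i=1$ exactly when $i\in\sigma_i$. Thus $\xi\mapsto\sigma_m$ is injective on $V_Z\cap\{-1,1\}^m$.

The pair $(Z,\xi)$ has constant density $2^{-m}|V|^{-1}$ on its support, and $Z\in V+Q$. By (2) and Hoeffding's inequality,
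$$\mathbb P\{|\sigma_m|<m/4\}\le\frac{|V+Q|}{|V|}\cdot 2^{-m}\big|\{\sigma\subset[m]:|\sigma|<m/4\}\big|\le e^{m/16}e^{-m/8}\le\frac{16}{17}.$$
Let $\tau$ be a uniformly random subset of $\sigma_m$. Then $|\tau|\ge m/8$ with probability at least $1/34$.

The second step shows that $\tau$ carries a cube. For $\sigma\subset[m]$, let $\mathcal A_\sigma$ be the set of vectors in $\{-1,1\}^\sigma$ within $\ell_\infty$-distance $1/2$ of $P_\sigma V_Z$. Call $\sigma$ *deficient* if $|\mathcal A_\sigma|<(1-\beta)2^{|\sigma|}$.

Given $Z$, the probability that some deficient $\sigma$ has $\varepsilon^a_\sigma\in\mathcal A_\sigma$ for all $a$ is at most $2^m(1-\beta)^N\le\beta$. So $\sigma_m$ is deficient with probability at most $\beta$. By Lemma 1, $\mathcal A_{\sigma_m}$ shatters $\tau$ with probability at least $1-2\beta$.

In that event $B_\infty^\tau\subset P_\tau V_Z+\frac12B_\infty^\tau$. Comparing support functions gives $\frac12B_\infty^\tau\subset P_\tau V_Z$, that is,
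$$P_\tau Z+\tfrac h2B_\infty^\tau\subset P_\tau V .$$
Repeat the construction $C\log(1/\beta)$ times and keep the largest $\tau$. ∎

## 3 From linear images to coordinate projections

We now show that if some explicit linear image of $K$ is large, then $K$ has a large cube. The hypothesis is a ratio of volumes, so a few very long directions cannot account for it.

**Theorem 4.** *Let $K\subset\mathbb R^n$ be a convex body, let $T:\mathbb R^n\to\mathbb R^j$ be a surjective linear map, and put $u_i=Te_i$ and $U=\sum_i\|u_i\|_2$. Suppose that $\rho>0$ and $A\ge1$ satisfy*
$$|TK+\rho B_2^j|\le A^j|TK| .$$
*Then $K$ has a cube of dimension at least $j/16$ and side $c\rho\sqrt j/(A^2U)$. It can be found efficiently if $\log A$ and $|\log(\rho/(RU))|$ are polynomially bounded.*

The proof is a local search for the potential
$$\Phi(\sigma)=s^{-|\sigma|}|P_\sigma K| ,$$
with a suitable $s>0$. Its main move replaces the rows of $T$ by coordinates. Put $K_\sigma=\{(Tx,P_\sigma x):x\in K\}\subset\mathbb R^j\times\mathbb R^\sigma$, and identify $\mathbb R^j$ with $\mathbb R^j\times\{0\}$.

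**Lemma 2.** *Let $B\subset\mathbb R^j$ be a Euclidean ball centered at $0$, and let $\sigma\subset[n]$. One can efficiently find $\sigma'\supset\sigma$ such that*
$$\Phi(\sigma')\ge\frac12\cdot\frac{|K_\sigma+B|}{s^{|\sigma|}\,\big|B+\sum_i[0,su_i]\big|}.$$

**Proof.** Consider triples $(E,\tau,I)$, where $E$ is a subspace of $\mathbb R^j$ and $\tau,I\subset[n]$ are disjoint. With $P_E$ denoting the orthogonal projection, define
$$G=\Big\{\Big(P_E\big(b+\sum_{i\in I}x_iu_i\big),\,P_\tau x\Big):x\in K,\ b\in B\Big\},\qquad H=P_E\Big(B+\sum_{i\in I}[0,su_i]\Big).$$
The *value* of the triple is $|G|/(s^{|\tau|}|H|)$.

Start with $(\mathbb R^j,\sigma,[n]\setminus\sigma)$. Here $G$ is the image of $K_\sigma+B$ under a shear, so the value is at least twice the right-hand side of the claim. On the other hand, if $I=\emptyset$ then $G=H\times P_\tau K$, and the value is $\Phi(\tau)$. It remains to empty $I$ without decreasing the value by much.

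Take $i\in I$ and put $u=P_Eu_i$. If $u=0$, removing $i$ from $I$ changes nothing. Otherwise consider the triples
$$(E,\ \tau,\ I\setminus\{i\})\qquad\text{and}\qquad(E\cap u^\perp,\ \tau\cup\{i\},\ I\setminus\{i\}),$$
with bodies $G',H'$ and $G'',H''$ respectively. Since $H=H'+[0,su]$,
$$|H|=|H'|+s\|u\|_2|H''|. \tag{3}$$
We claim that
$$|G|\le|G'|+\|u\|_2|G''|. \tag{4}$$

To see this, write $y=P_E(b+\sum_{l\in I\setminus\{i\}}x_lu_l)$. Fix $P_\tau x$ and the component of $y$ orthogonal to $u$. The possible pairs $(\alpha,x_i)$, where $\alpha=\langle y,u\rangle/\|u\|_2$, form a planar convex set. On this set, the length of the range of $\alpha+\|u\|_2x_i$ is at most the length of the range of $\alpha$ plus $\|u\|_2$ times the length of the range of $x_i$. These three lengths integrate to $|G|$, $|G'|$ and $|G''|$, which proves (4).

By (3) and (4), one of the two new triples has value at least that of the old one. Estimate the volumes with relative error $c/n$ and choose the triple with the larger estimated value. There are at most $n$ steps, so the total loss is at most a factor $2$. ∎

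**Proof of Theorem 4.** Set $\theta=(64A)^{-2}$, $B=\theta\rho B_2^j$ and $s=\theta\rho\sqrt j/U$. The spherical mean of the support function of $\sum_i[0,su_i]$ is at most $sU/\sqrt j=\theta\rho$. By Urysohn's inequality,
$$\Big|B+\sum_i[0,su_i]\Big|\le2^j|B|. \tag{5}$$

We show first that $\Phi$ can be doubled whenever $|\sigma|\le j/2$. Put $V=\theta TK+B$, so that $|V|\le(\theta A)^j|TK|$. Choose a maximal family $y_1,\dots,y_N\in TK$ for which the sets $(1-\theta)y_a+V$ are disjoint. Then $N$ translates of $V-V$ cover $(1-\theta)TK$, and the Rogers–Shephard inequality gives $N\ge(8\theta A)^{-j}$.

Lift each $y_a$ to a point $z_a\in K_\sigma$. The sets $(1-\theta)z_a+\theta K_\sigma+B$ are disjoint, because their projections on $\mathbb R^j$ are. By convexity they lie in $K_\sigma+B$. Moreover, every fiber of $\theta K_\sigma+B$ over $\theta P_\sigma K$ contains a translate of $B$. Therefore
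$$|K_\sigma+B|\ge N\theta^{|\sigma|}|P_\sigma K|\,|B|\ge(8A\sqrt\theta)^{-j}|P_\sigma K|\,|B|=8^j|P_\sigma K|\,|B| .$$
By (5), Lemma 2 produces $\sigma'$ with $\Phi(\sigma')\ge\frac12\,4^j\,\Phi(\sigma)\ge2\Phi(\sigma)$.

Now start from $\sigma=\emptyset$. If $|\sigma|\le j/2$, replace $\sigma$ by $\sigma'$. If $|\sigma|>j/2$, estimate the ratios $\Phi(\sigma\setminus\{i\})/\Phi(\sigma)$, $i\in\sigma$, within a factor $1.1$. Delete a coordinate whose estimate exceeds $3/2$, and stop if there is none.

Each move multiplies $\Phi$ by at least $4/3$. Since $\Phi(\emptyset)=1$ and $\Phi\le\max(1,2R/s)^n$, the search stops after at most $Cn\log(2+R/s)$ moves. At the end $|\sigma|>j/2$, and
$$|P_\sigma K|\ge\tfrac s2\,|P_{\sigma\setminus\{i\}}K|\qquad\text{for all } i\in\sigma.$$
Apply Theorem 3 to $P_\sigma K$. ∎

## 4 The integral estimate

Let $D=K-K$. For a probability vector $q$ on $[n]$ with positive entries, let $W$ be the diagonal matrix with entries $\sqrt{q_i}$. The vectors $q$ that we use satisfy $q_i\ge (2n)^{-C}$.

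We apply the slicing theorem [13] in the following form: a log-concave probability density on $\mathbb R^j$ with covariance matrix $\Sigma$ is bounded by $C^j(\det\Sigma)^{-1/2}$. It allows us to turn large variances into cubes.

**Lemma 3.** *Let $E$ be a subspace of $\mathbb R^n$, and let $X$ be uniform in $P_EWD$. Let $\Sigma$ be a symmetric operator on $E$ with $\frac12\Sigma\preceq\mathrm{Cov}(X)\preceq2\Sigma$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues. For every $1\le j\le\dim E$, one can efficiently find a cube of $K$ of dimension at least $j/16$ and side $c\sqrt{j\lambda_j}$.*

**Proof.** Let $f_1,f_2,\dots$ be corresponding orthonormal eigenvectors, and set $Tx=(\lambda_a^{-1/2}\langle Wx,f_a\rangle)_{a\le j}$. By the Cauchy–Schwarz inequality,
$$U=\sum_i\sqrt{q_i}\Big(\sum_{a\le j}\frac{f_a(i)^2}{\lambda_a}\Big)^{1/2}\le\sqrt{j/\lambda_j}.$$

The vector $(\lambda_a^{-1/2}\langle X,f_a\rangle)_{a\le j}$ is symmetric and log-concave, and it takes values in $TD$. Its covariance lies between $\frac12\mathrm{Id}$ and $2\,\mathrm{Id}$. Hence its density is at most $C^j$, and with probability at least $1/2$ its norm is at most $\rho=2\sqrt j$. It follows that $V=TD\cap\rho B_2^j$ satisfies $|V|\ge c^j|\rho B_2^j|$.

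By a comparison of volumes, $\rho B_2^j$ is covered by $C^j$ translates of $V$, and so by $C^j$ translates of $TD$. Using the Rogers–Shephard inequality,
$$|TK+\rho B_2^j|\le|TD+\rho B_2^j|\le C^j|2TD|\le (8C)^j|TK| .$$
Theorem 4 now gives a cube of side $c\rho\sqrt j/U\ge c\sqrt{j\lambda_j}$. ∎

In the other direction, a short random vector cannot be insensitive to translations by a large cube. This is a version of the packing argument of [11].

**Lemma 4.** *Let $\Pi$ be an orthogonal projection in $\mathbb R^m$ of rank $d\ge m/2$. Let $Z$ be a random vector in its range with $\mathbb E\|Z\|_2^2\le m\Gamma^2$. Suppose that*
$$\mathbb P\{Z+\lambda\Pi y\in\mathcal B\}\le e^{\lambda}\,\mathbb P\{Z\in\mathcal B\}$$
*for all $y\in tB_\infty^m$, all $\lambda>0$ and all Borel sets $\mathcal B$. Then $mt\le C\Gamma$.*

**Proof.** Put $\rho=2\sqrt d\,\Gamma$, so that $\mathbb P\{\|Z\|_2\le\rho\}\ge1/2$. The hypothesis with $\lambda=d$ gives
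$$\mathbb P\{\|Z-dt\,\Pi y\|_2\le\rho\}\ge e^{-d}/2\qquad\text{for every } y\in B_\infty^m.$$

Average this over $y\in B_\infty^m$. The uniform density on the cube is at most $3^m\le9^d$ times the standard gaussian density. A standard gaussian vector in $\mathbb R^d$ falls in a given ball of radius $\rho/(dt)$ with probability at most $(C\rho/(d^{3/2}t))^d$. Thus $e^{-d}/2\le(C\Gamma/(dt))^d$, and the claim follows. ∎

**Proof of Theorem 1.** For each $k\in[n]$ the algorithm performs $M=\lceil5\log n\rceil+1$ rounds. It keeps a weight for every coordinate, initially $1$, and $q$ is the normalized vector of weights. The output is the list of all cubes found in all rounds.

*One round.* Put $n_0=n$, $n_{l+1}=\lfloor n_l/2\rfloor$ and $E_0=\mathbb R^n$. Throughout the round, $l$ ranges over the indices with $n_l>k/4$.

Given a subspace $E_l$ of dimension $n_l$, let $D_l=P_{E_l}WD$. Estimate the covariance of $D_l$ within a factor $2$, obtaining $\Sigma_l$. Let $E_{l+1}$ be spanned by the top $n_{l+1}$ eigenvectors of $\Sigma_l$, and let $F_l$ be its orthogonal complement in $E_l$. Let $\mu_l^2$ be the largest eigenvalue of $\Sigma_l$ on $F_l$.

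By Lemma 3 with $j=n_{l+1}+1>n_l/2$, we find a cube of $K$ of side $a_l=c_0\mu_l\sqrt{n_l}$, where $c_0$ is an absolute constant, and of dimension at least $n_l/32$. We add it to the list, so that
$$v(a_l)\ge n_l/32. \tag{6}$$
The last subspace constructed, $E_*$, has dimension at most $k/4$, and $\mathbb R^n=E_*\oplus\bigoplus_lF_l$.

Define
$$b_l=n_l\mu_l^{2/3},\qquad\epsilon_l=\frac{b_l}{\sum_{l'} b_{l'}},\qquad\Gamma^2=12\Big(\sum_lb_l\Big)^3,$$
$$\Xi=12\,W^{-1}\Big(\sum_l\frac{n_l^2}{\epsilon_l^2}\,P_{F_l}\Sigma_lP_{F_l}\Big)W^{-1}.$$
Since $n_l^3\mu_l^2=b_l^3$,
$$\sum_iq_i\Xi_{ii}=\mathrm{tr}(W\Xi W)\le12\sum_l\frac{n_l^3\mu_l^2}{\epsilon_l^2}=\Gamma^2 .$$
Call a coordinate $i$ *bad* if $\Xi_{ii}>8\Gamma^2$, and *good* otherwise. The bad coordinates have $q$-measure at most $1/8$. Double their weights; this ends the round.

*Choice of a round.* Fix $t>0$ and let $k=\mathrm{VC}(K,t)$. We may assume that $k\ge1$. Let $S_0$ be a set of $k$ coordinates carrying a cube of side $t$, and consider the $M$ rounds performed for this $k$.

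The total weight never exceeds $n(9/8)^M\le2^{M/2}$. Hence each coordinate is bad in at most half of the rounds. So there is a round in which the set $S$ of good coordinates of $S_0$ has cardinality $m\ge k/2$. Fix this round.

*The noise.* Let $Y_l\in E_l$ be independent, with densities proportional to $\exp(-\epsilon_l\|y\|_{D_l})$. Each $Y_l$ is distributed as a uniform point of $D_l$ multiplied by an independent gamma variable of shape $n_l+1$ and rate $\epsilon_l$. That variable has second moment $(n_l+1)(n_l+2)/\epsilon_l^2\le6n_l^2/\epsilon_l^2$. Therefore the centered vector
$$Y=W^{-1}\sum_lP_{F_l}Y_l$$
satisfies $\mathrm{Cov}(Y)\preceq\Xi$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^S$ with kernel $P_SW^{-1}E_*$. Its rank is at least $m-k/4\ge m/2$. Put $Z=\Pi P_SY$. Since $S$ consists of good coordinates, $\mathbb E\|Z\|_2^2\le8m\Gamma^2$.

Let $y\in tB_\infty^S$ and $\lambda>0$. There is $x\in D$ with $P_Sx=y$. Replace each $Y_l$ by $Y_l+\lambda P_{E_l}Wx$. As $P_{E_l}Wx\in D_l$ and $\sum_l\epsilon_l=1$, this multiplies the joint density by at most $e^\lambda$. It changes $Y$ into
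$$Y+\lambda x-\lambda W^{-1}P_{E_*}Wx,$$
and so it changes $Z$ into $Z+\lambda\Pi y$. Lemma 4 applies and gives
$$kt\le C\Gamma\le C\Big(\sum_l(n_la_l)^{2/3}\Big)^{3/2}. \tag{7}$$

*Conclusion.* If $a_l\ge t$ for some $l$, then (6) gives $v(s)\ge k/128$ for all $s\le t$, and (1) is immediate. Otherwise
$$\sum_l(n_la_l)^{2/3}=\frac23\int_0^ts^{-1/3}\sum_{l:\,a_l\ge s}n_l^{2/3}\,ds\le C\int_0^ts^{-1/3}v(s)^{2/3}\,ds .$$
The inequality holds because the numbers $n_l$ decrease geometrically and, by (6), $n_l\le32v(s)$ whenever $a_l\ge s$. Together with (7), this proves (1). ∎

**Proof of Corollary 1.** For $0<\theta<1$, splitting the integral in (1) at $\theta t$ gives
$$c\,(tk)^{2/3}\le\int_0^{\theta t}\big(s\,\mathrm{VC}(K,s)\big)^{2/3}\frac{ds}s+\frac32\big(t\,v(\theta t)\big)^{2/3}.$$
Under the hypothesis of the first part, the integral is at most $\frac{3}{2(1-p)}(A\theta^{1-p}tk)^{2/3}$. In general it is at most $\frac32(\theta tn)^{2/3}$. It is thus at most half of the left-hand side if $\theta=\theta(A,p)$ is small enough in the first case, or if $\theta$ is a small multiple of $k/n$ in the second. In both cases $v(\theta t)\ge ck$.

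For the third part, let $\lambda=\sup_s s\,v(s)$. Then $s\,v(s)\le\min(\lambda,sn)$, and $v(s)=0$ for $s>\lambda$. So the integral in (1) is at most $\lambda^{2/3}(\frac32+\log n)$. ∎

## 5 Hidden cubes

In this section an algorithm may ask membership, separation and linear optimization queries, and may evaluate the support function. When several answers are valid, the oracle chooses among them.

**Lemma 5.** *Let $K$ be $\pi$-hidden behind $K_0$. There are oracles for the two bodies with the following property. For any algorithm making at most $M$ queries, outside an event of probability $(M+1)\pi$, the outputs on $K$ and on $K_0$ coincide, and if the output is a list of cubes of $K$ then it is a list of cubes of $K_0$.*

**Proof.** Fix an oracle for $K_0$, and let the oracle for $K$ give the same answer whenever that answer is valid. Fix the random choices of the algorithm and run it on $K_0$.

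The answer that a point lies in $K_0$ is always valid for $K$. Any other answer is valid for $K$ as soon as $h_K(a)=h_{K_0}(a)$ for one specific direction $a$. This is either the direction queried, or a direction separating the queried point from $K_0$.

If the output contains a set $x+[0,s]^\sigma\not\subset P_\sigma K_0$, add one more direction, in $\mathbb R^\sigma$, which separates a point of this set from $P_\sigma K_0$. None of these at most $M+1$ directions depends on $K$. A union bound completes the proof. ∎

The construction for Theorem 2 hides a few segments at each scale. Their directions are the columns of a Hadamard matrix. Together, $d$ such segments produce a cube whose side times its dimension is of order $d^{3/2}$, and this is the source of the exponent in (1).

**Proof of Theorem 2.** Let $d$ be the power of two with $L+1\le d<2(L+1)$, and put $m=k/d$ and $N=2^Ld$. We have $\sum_l\lfloor2dw_l^{2/3}\rfloor\ge 2d-(L+1)\ge d$. So $[d]$ can be partitioned into sets $I_0,\dots,I_L$ of cardinalities
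$$d_l\le2d\,w_l^{2/3}. \tag{8}$$
From now on we ignore the levels $l$ with $d_l=0$. Let $N_l$ be the power of two with $2^{l-1}d<N_ld_l\le2^ld$; it divides $N$. Put $j_l=mN_ld_l$, so that $2^{l-1}k<j_l\le2^lk$.

Label $mNd\le n$ of the coordinates by triples $(i,\omega,u)\in[m]\times\mathbb Z_N\times[d]$. Let $H$ be a $d\times d$ Hadamard matrix. For $i\in[m]$, $b\in\mathbb Z_{N_l}$ and $\nu\in I_l$, define $g_{i,b,\nu}\in\mathbb R^n$ by
$$g_{i,b,\nu}(i,\omega,u)=H_{u\nu}\quad\text{if }\omega\equiv b \pmod{N_l},$$
all its other coordinates being zero. These $j_l$ vectors are the *generators of level $l$*. Put
$$\|a\|_{(l)}=\Big(\sum_g\langle a,g\rangle^2\Big)^{1/2},$$
where $g$ runs over the generators of level $l$.

Let $\omega_1,\dots,\omega_m$ be independent and uniform in $\mathbb Z_N$, and let $\gamma=1/(2n^2)$. Define $K_0$ and a random zonotope $\mathcal Z$ by
$$h_{K_0}(a)=\frac2{k\sqrt d}\sum_l\frac{\sqrt{j_l}}{N_l}\|a\|_{(l)}+\gamma\|a\|_1,\qquad h_{\mathcal Z}(a)=\frac1{k\sqrt d}\sum_{i=1}^m\sum_l\sum_{\nu\in I_l}|\langle a,g_{i,\omega_i,\nu}\rangle| .$$
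Here $\omega_i$ is reduced modulo $N_l$ at level $l$. Let $K=\mathrm{conv}(K_0\cup\mathcal Z)$. Clearly $n^{-C}B_2^n\subset K_0\subset K\subset n^CB_2^n$.

(a) The projection of $k\sqrt d\,\mathcal Z$ onto the $k$ coordinates $(i,\omega_i,u)$ is a product of $m$ copies of $HB_\infty^d$. Apply Theorem 4 to $HB_\infty^d$ with $T=H^{\top}/d$ and $\rho=\sqrt d$. The image under $T$ is $B_\infty^d$, we have $U=\sqrt d$, and
$$|B_\infty^d+\sqrt dB_2^d|\le|2\sqrt dB_2^d|\le5^d|B_\infty^d| .$$
So $HB_\infty^d$ has a cube of dimension at least $d/16$ and side $c\sqrt d$. Taking products, $K$ has a cube of dimension at least $k/16$ and side $c/k$.

(b) Suppose that $K_0$ has a cube of side $s>2\gamma$ on a set $\sigma$ of cardinality $j$. By symmetry, $h_{K_0}(a)\ge\frac s2\|a\|_1$ for all $a\in\mathbb R^\sigma$.

The levels with $2^lk\le j/4$ have at most $j/2$ generators in total. Let $\Pi$ be the orthogonal projection of $\mathbb R^\sigma$ onto the vectors orthogonal to all of them. Put $a=\Pi\varepsilon$, where $\varepsilon$ is uniform in $\{-1,1\}^\sigma$. Then
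$$\mathbb E\|a\|_1\ge\mathbb E\langle\varepsilon,\Pi\varepsilon\rangle\ge j/2 .$$
Each coordinate lies in the support of at most $d_l$ generators of level $l$, so $\mathbb E\|a\|_{(l)}^2\le\sum_g\|P_\sigma g\|_2^2\le jd_l$. Consequently
$$\Big(\frac s2-\gamma\Big)\frac j2\le\frac2{k\sqrt d}\sum_{l:\,2^lk>j/4}\frac{\sqrt{j_l\,j\,d_l}}{N_l}=2\sum_{l:\,2^lk>j/4}\Big(\frac{d_l}d\Big)^{3/2}\sqrt{\frac j{j_l}} .$$
Now (b) follows from (8), since $j_l>2^{l-1}k$ and $2\gamma j\le1/n$. The last inequality also covers the case $s\le2\gamma$.

(c) Fix $a\in\mathbb R^n$ and a level $l$ with $\|a\|_{(l)}>0$. The variables $X_i=\sum_{\nu\in I_l}|\langle a,g_{i,\omega_i,\nu}\rangle|$ are independent. By the Cauchy–Schwarz inequality,
$$\mathbb E\sum_iX_i\le\lambda:=\frac{\sqrt{j_l}}{N_l}\|a\|_{(l)},\qquad\sum_i\|X_i\|_\infty^2\le d_l\|a\|_{(l)}^2 .$$
Hoeffding's inequality yields
$$\mathbb P\Big\{\sum_iX_i>2\lambda\Big\}\le\exp\Big(-\frac{2j_l}{N_l^2d_l}\Big)=\exp\Big(-\frac{2m}{N_l}\Big)\le\exp\Big(-\frac{k}{2^{L+1}(L+1)^2}\Big).$$
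If none of these at most $L+1$ events occurs, then $h_{\mathcal Z}(a)\le h_{K_0}(a)$, and so $h_K(a)=h_{K_0}(a)$. ∎

**Proof of Corollary 2.** Apply Theorem 2 with $L=\lfloor\frac14\log_2n\rfloor$, $k=4^L$ and $w_l=(L+1)^{-3/2}$. For large $n$ its hypotheses hold and $\pi\le\exp(-2n^{1/5})$. By (a) and (b),
$$\Lambda(K)\ge c,\qquad\Lambda(K_0)\le C\log^{-3/2}n .$$
By Lemma 5, the outputs on $K$ and $K_0$ coincide with probability $1-o(1)$. This gives the first claim.

The same lemma shows that the algorithm outputs a cube of $K$ which is not a cube of $K_0$ with probability $o(1)$. By averaging, this remains true for some fixed realization of $K$. For that body, let $t$ attain the supremum defining $\Lambda(K)$. Then $s\,\mathrm{VC}(K,s)\le t\,\mathrm{VC}(K,t)$ for all $s$, and the second claim follows. ∎

We also record the simple example mentioned in the introduction.

**Proposition 1.** *Let $1\le k\le n/2$ be an integer. There is a random symmetric convex body $K\subset\mathbb R^n$ which satisfies $\mathrm{VC}(K,2)\ge k$ with probability at least $1/2$, and which is $e^{-2k^2/n}$-hidden behind a body $K_0$. Every $j$-dimensional cube of $K_0$ has side at most $(8+4k/j)\,k/n$.*

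**Proof.** Let $S$ contain each coordinate independently with probability $\delta=2k/n$. Then $|S|\ge k$ with probability at least $1/2$. Put $K_0=2\delta B_\infty^n+\delta kB_1^n$ and $K=\mathrm{conv}(K_0\cup B_\infty^S)$.

If $\|a\|_\infty=1$, then $\mathbb E\exp\|P_Sa\|_1\le\exp(2\delta\|a\|_1)$. By Markov's inequality, $\|P_Sa\|_1>h_{K_0}(a)$ with probability at most $e^{-\delta k}$.

Finally, if $K_0$ has a cube of side $s$ on a set $\sigma$ of cardinality $j$, then $sj/2\le h_{K_0}(\mathbf 1_\sigma)=2\delta j+\delta k$. ∎

## 6 Application: function classes and normed spaces

Let $F$ be a convex class of functions bounded by $1$, and let $s_n=\{x_1,\dots,x_n\}$ be a sample. Assume that $F/s_n=\{(f(x_i))_{i\le n}:f\in F\}$ is closed. By convexity, a subset of the sample is shattered with margin $t/2$ exactly when it carries a cube of $F/s_n$ of side $t$. The center of the cube is the witness. Thus $\mathrm{VC}(F/s_n,t)$ is the fat-shattering dimension of $F$ on $s_n$ at scale $t/2$.

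**Corollary 3.** *Let $F$ and $s_n$ be as above, and suppose that an oracle returns, for any $a\in\mathbb R^n$, the values on $s_n$ of a function $f\in F$ maximizing $\sum_ia_if(x_i)$. Let $0<t_0<1$. In time polynomial in $n$, $\log(1/t_0)$ and $1/\beta$, one can find, with probability at least $1-\beta$, a list of cubes of $F/s_n$ for which (1) holds with $K=F/s_n$ for all $t\ge t_0$.*

**Proof.** Put $\gamma=c_1t_0/n$, where $c_1$ is a small constant. By [10], the given oracle yields the oracles needed in the proof of Theorem 1 for the body $F/s_n+\gamma B_\infty^n$. Run the algorithm on this body.

Discard the cubes of side less than $4\gamma$. The scales below $4\gamma$ contribute at most $\frac32(4\gamma n)^{2/3}$ to the integral in (1). This term can be absorbed in the left-hand side when $t\ge t_0$ and $\mathrm{VC}(F/s_n,t)\ge1$.

Shrink every other cube about its center by a factor $2$. A comparison of support functions shows that it becomes a cube of $F/s_n$, and only the constant in (1) changes. ∎

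Now let $x_1,\dots,x_n$ be vectors in a normed space, not all zero. The volume lower bound for their hereditary discrepancy [6] is
$$\mathrm{volLB}=\max_{\sigma\ne\emptyset}\Big|\Big\{a\in\mathbb R^\sigma:\Big\|\sum_{i\in\sigma}a_ix_i\Big\|\le1\Big\}\Big|^{-1/|\sigma|}.$$

**Corollary 4.** *Given an oracle for $a\mapsto\|\sum_ia_ix_i\|$, one can find, in time polynomial in $n$ and $1/\beta$ and with probability at least $1-\beta$, a set $\sigma$ and a number $s$ such that*
$$\Big\|\sum_{i\in\sigma}a_ix_i\Big\|\ge s\sum_{i\in\sigma}|a_i|\quad\text{for all } a\in\mathbb R^\sigma,\qquad c\,s|\sigma|\le\mathrm{volLB}\le C\,s|\sigma|\log^{3/2}(2n).$$
*For large $n$, no algorithm making at most $\exp(n^{1/5})$ queries approximates $\mathrm{volLB}$ within a factor $c\log^{3/2}n$, with probability $2/3$, for all norms.*

**Proof.** Normalize so that $\max_i\|x_i\|=1$, and define $K\subset B_\infty^n$ by $h_K(a)=\|\sum_ia_ix_i\|$. The sets in the definition of $\mathrm{volLB}$ are the polars of the projections $P_\sigma K$. By the inequalities of Santaló and of Bourgain and Milman [4], $\mathrm{volLB}$ is equivalent, up to absolute constants, to
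$$\mathcal V=\max_{\sigma\ne\emptyset}|\sigma|\,|P_\sigma K|^{1/|\sigma|}.$$

Clearly $\Lambda(K)\le \mathcal V$. Conversely, let $\sigma$ attain the maximum and put $m=|\sigma|$. For $m\ge2$ and $i\in\sigma$,
$$|P_{\sigma\setminus\{i\}}K|\le\Big(\frac{\mathcal V}{m-1}\Big)^{m-1}\le\frac{em}{\mathcal V}\,|P_\sigma K| ,$$
and the inequality between the outer terms also holds for $m=1$. Theorem 3 gives $\Lambda(K)\ge c\mathcal V$. Thus $\mathrm{volLB}$ is equivalent to $\Lambda(K)$.

Since $\Lambda(K)\ge2$, the supremum defining it is attained at some $t\ge2/n$. The support function provides the necessary oracles for $K+\gamma B_\infty^n$ [10]. We may therefore argue as in Corollary 3 with $t_0=1/(2n)$, and then as in the third part of Corollary 1. This gives a cube of $K$, of side $2s$ on a set $\sigma$, with $s|\sigma|\ge c\Lambda(K)/\log^{3/2}(2n)$. By symmetry, $h_K(a)\ge s\|a\|_1$ on $\mathbb R^\sigma$.

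The last assertion follows from the first part of Corollary 2. ∎
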